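# Distributed Smoothing Projection Neurodynamic Approaches With Private Smoothing Widths

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed smoothing projection neurodynamic approaches DSPNA-N and DSPNA-P of Zhao, Liao, and He, each of $m$ agents in $R^n$ smooths an $\ell_1$ consensus penalty with its own vanishing width. Unequal widths make the coupling nongradient. This article asks whether the agents must agree on the width. First, for convex costs (strongly convex for DSPNA-P) with at most linearly growing gradients and local convex constraints, the accelerated rates for the penalized objective hold from almost every initial state if all widths decay fast enough. Second, for strongly convex costs without constraints, DSPNA-P converges from almost every initial state when the widths are $\mathcal O(e^{-\lambda t})$ with $\lambda>\frac43mn\beta$. For $m=2$ and every $n$, oscillating widths can defeat it at equality. For DSPNA-N with widths $\mathcal O(t^{-\gamma})$, the corresponding sufficient and failing exponents are $\gamma>\frac23mn(\alpha+3)$ and $\gamma=\frac23mn(\alpha+1)$. Third, for smooth strongly convex unconstrained problems with proportional widths and a large penalty, the network can lock onto a wrongly weighted minimizer. Within the decay range of the original article, locking has positive measure exactly when $\lambda\le\frac43\beta$ or $\gamma\le\frac23(\alpha+1)$, on every connected graph. For two-agent averaging, every trajectory locks below these thresholds, and almost every trajectory reaches the true average above them.**

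***Index Terms*—Almost-everywhere convergence, distributed optimization, Liouville's theorem, nonreciprocal coupling, smoothing approximation.**

## I. Introduction

Distributed optimization lets a network minimize a sum of private costs through exchanges between neighbors. Any parameter that the agents must share requires coordination before the computation starts. It is therefore useful to know which parameters can be chosen privately.

Exact $\ell_1$ penalties enforce consensus without multipliers [2]–[4], and their discontinuous couplings are often replaced by boundary layers [5]. For centralized problems, smoothing has been combined with Nesterov's dynamics [6] in [7] and [8]. Zhao *et al.* [1] joined these ideas with a projection of the accelerated mirror descent type [9]. Their DSPNA-N and DSPNA-P have rates $\mathcal O(1/t^2)$ and $\mathcal O(e^{-\beta t})$.

In the agentwise laws [1, (18) and (24)], agent $i$ uses only its own width $\mu_i$, and the stated hypotheses allow the widths to differ. The proofs, however, treat the coupling as a gradient, which requires neighbors to use the same width.

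Related work does not determine what happens otherwise. Hochhaus and Hale [10] allowed private Tikhonov parameters, which preserve the gradient structure. Ochoa *et al.* [11] showed that arbitrarily small linear nongradient terms can destabilize Nesterov's dynamics. Motion inside a switching layer is also known to depend on how the switch is regularized [12]. In the other direction, flows with forces of bounded variation are stable under regularization, in measure and on finite time intervals [13], [14]. That theory gives no long-time rate.

There are two difficulties.

1) The nongradient force does not become small. It keeps its size inside a shrinking band, and that band surrounds the consensus set.
2) The bounds must hold for all time, while the oscillations around consensus become arbitrarily fast.

Our contributions are as follows.

1) Under Assumption 1, which allows nonsmooth costs and local constraints, both rates survive for almost every initial state if the widths decay fast enough (Theorem 1).
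2) For strongly convex unconstrained problems, we bound the decay needed for convergence with arbitrary continuous widths. The exponent must grow linearly with $n$. It is exact for DSPNA-P with two agents (Theorem 2).
3) For smooth strongly convex unconstrained problems with proportional widths and a large penalty, we find the exact threshold for locking onto a weighted minimizer (Theorem 3). For two-agent averaging, we determine the limit on both sides of it (Theorem 4).

The Lyapunov functions are adapted from [1] and [9]. Bounding the time spent in a thin set by volume is a standard idea in the theory of [13] and [14]. The decay exponent $2/3$ for damped motion in the potential $|x|$ appears in [15]. Stabilization by oscillating gains, used in Theorem 2, is the subject of Brockett's problem [16], [17]. To our knowledge, the conclusions about private widths are new.

Section II collects preliminaries and Section III states the problem. Section IV proves the results, Section V gives examples, and Section VI concludes.

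*Notations:* $|\cdot|$ is the 1-norm, $\|\cdot\|$ the Euclidean norm, and $\Pi_\Omega$ the projection onto $\Omega$. We set $\mathrm{sgn}(0)=0$. The constant $C$ may change between occurrences, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. Measure on a convex set is Lebesgue measure on its affine hull. Symbols introduced in a proof are local to it.

## II. Preliminaries

### A. Smoothing Approximation

As in [1], let $\hat g(s,\mu)=|s|$ for $|s|>\mu$, and $\hat g(s,\mu)=s^2/(2\mu)+\mu/2$ otherwise. It dominates $|s|$ and is nondecreasing in the *width* $\mu$. Its derivative in $s$ is $\mathrm{sat}(s/\mu)$, where $\mathrm{sat}(s)=\max(-1,\min(1,s))$. On vectors, $\mathrm{sat}$ and $\mathrm{sgn}$ act componentwise.

### B. Accelerated Projection Flows

For a force $\mathcal F$, a closed convex set $\Omega$, and $t\ge t_0>0$, consider

$$\dot x=\tfrac{\alpha}{t}(\Pi_\Omega y-x),\qquad \dot y=-\tfrac t\alpha\mathcal F\qquad(\alpha\ge2),\tag{N}$$

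$$\dot x=\beta(\Pi_\Omega y-x),\qquad \dot y=\beta(x-y-\mathcal F/\eta)\qquad(\beta,\eta>0).\tag{P}$$

We take $x(t_0)\in\Omega$. Then $x(t)\in\Omega$, since it is an average of $x(t_0)$ and past values of $\Pi_\Omega y$. The following notation treats both flows at once.

| Flow | $a$ | $\rho$ | $\nu$ | $\tau$ |
|---|---|---|---|---|
| (N) | $(\alpha+1)/t$ | $t^{\alpha+1}$ | $1/(\alpha+1)$ | $t$ |
| (P) | $2\beta$ | $e^{2\beta t}$ | $0$ | $e^{\beta t/2}$ |

Thus $\dot\rho=a\rho$, $\dot a=-\nu a^2$, $1/a\asymp\rho^\nu$, and $\int_{t_0}^t\tau\le C\tau/a$.

Multiplying $\mathcal F$ and $\eta$ by the same constant does not change (P), so we may normalize $\eta=\beta^2$. Without constraints, both flows then become

$$\ddot x+a\dot x+\mathcal F=0.\tag{1}$$

*Lemma 1:* Let $\Psi(t,x)$ be the sum of a finite convex function of $x$ and a $C^1$ function that is convex in $x$ and nonincreasing in $t$. Suppose $\Psi\ge0$ on $\Omega$, and for (P) suppose it is $\eta$-strongly convex in $x$. Let $\mathcal F=G+R$ with $G(t)\in\partial_x\Psi(t,x(t))$. Fix $x^*\in\Omega$ and put

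$$\phi(y)=\tfrac12\|y-x^*\|^2-\tfrac12\|y-\Pi_\Omega y\|^2 .$$

Let $V=t^2\Psi/\alpha^2+\phi$ for (N) and $V=e^{\beta t}(\Psi+\eta\phi)$ for (P). Then

$$\sqrt{1+V(t)}\le\sqrt{1+V(t_0)}+C\int_{t_0}^t\big(\tau\dot\tau\,\Psi(s,x^*)+\tau\|R\|\big)ds.\tag{2}$$

If $V$ is bounded, then $\Psi(t,x(t))+\|\dot x\|^2=\mathcal O(\tau^{-2})$.

*Proof:* Let $p=\Pi_\Omega y$. We have $\nabla\phi=p-x^*$ and $\phi\ge\frac12\|p-x^*\|^2$ [1, Lemma 2]. Expanding squares gives

$$\phi+(p-x^*)^T(x-y)=\tfrac12\|x-x^*\|^2-\tfrac12\|x-p\|^2 .$$

The convex chain rule gives $\frac d{dt}\Psi\le G^T\dot x$ for almost every $t$. Hence, for (N) and (P) respectively,

$$\dot V\le\tfrac t\alpha\big[\tfrac2\alpha\Psi+G^T(x^*-x)-R^T(p-x^*)\big],$$

$$\dot V\le\beta e^{\beta t}\big[\Psi+G^T(x^*-x)+\tfrac\eta2\|x-x^*\|^2-R^T(p-x^*)\big].$$

Each bracket is at most $\Psi(t,x^*)+\|R\|\|p-x^*\|$. So $\dot V\le C\tau\dot\tau\Psi(t,x^*)+C\tau\|R\|\sqrt V$, which gives (2).

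If $V$ is bounded, then $p-x^*$ is bounded for (N) and is $\mathcal O(1/\tau)$ for (P). The equation for $x$ gives the same bounds for $x-x^*$, and then $\dot x=\mathcal O(1/\tau)$. ■

### C. Volume and Linear Oscillators

*Lemma 2 (Liouville):* Consider $\dot x=-a_1(t)x+A(t,y)$, $\dot y=-a_2(t)y+B(t,x)$ on $R^{d_1}\times R^{d_2}$. Suppose the field is continuous and, locally uniformly in $t$, is locally Lipschitz and of linear growth in the state. Then its flow is a homeomorphism that multiplies volume by $\exp(-\int(d_1a_1+d_2a_2))$.

This is classical for smooth fields. Mollifying $A$ and $B$ leaves the divergence unchanged, and the mollified flows converge locally uniformly.

*Lemma 3:* Let $B\succ0$ be symmetric, with $B\succ\beta^2I$ for (P). The transition matrix of $\ddot\zeta+a\dot\zeta+B\zeta=0$ from $s$ to $t\ge s$ has norm at most $C\sqrt{\rho(s)/\rho(t)}$. With a right-hand side $h$, the quantity $Z=\|\zeta\|+\|\dot\zeta\|$ satisfies

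$$\sup_{[T,T']}\frac Za+\int_T^{T'}Z\le C\Big(\frac{Z(T)}{a(T)}+\int_T^{T'}\frac{\|h\|}{a}\Big).\tag{3}$$

*Proof:* In the homogeneous case, $\omega=\rho^{1/2}\zeta$ solves $\ddot\omega+(B-(\frac14-\frac\nu2)a^2I)\omega=0$. For (P), the matrix is constant and positive definite. For (N), $a^2$ is integrable and Gronwall's inequality applies. Estimate (3) follows by variation of constants, since $\frac d{dt}(\rho^{-1/2}/a)=-(\frac12-\nu)\rho^{-1/2}$. ■

## III. Problem

### A. Formulation With Private Widths

Consider $m\ge2$ agents on a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Agent $i$ has a convex cost $f_i:R^n\to R$ and a nonempty closed convex set $\Omega_i$. With $\Upsilon>0$, the penalized problem is

$$\min_{x\in\bar\Omega}\ \Gamma(x)=F(x)+\Upsilon H(x),\qquad \bar\Omega=\Omega_1\times\dots\times\Omega_m,$$

where $F(x)=\sum_if_i(x_i)$ and $H(x)=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|$. The penalty is *exact* if the minimizers are consensus points. They then minimize $\sum_if_i$ over $\bigcap_i\Omega_i$.

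DSPNA-N and DSPNA-P are (N) and (P) on $\bar\Omega$ with

$$\mathcal F_i=\nabla\hat f_i(x_i,t)+\Upsilon S_i,\qquad S_i=\sum_{j\in\mathcal N_i}\mathrm{sat}\Big(\frac{x_i-x_j}{\mu_i(t)}\Big).\tag{4}$$

We have absorbed the factor $\frac12$ of [1, (18) and (24)] into $\Upsilon$. If $\mu_i\ne\mu_j$, the two forces on the edge $\{i,j\}$ need not cancel.

*Assumption 1:* $\Gamma$ attains its minimum $\Gamma^*$ on $\bar\Omega$ at a point $x^*$. The widths are continuous and satisfy $0<\mu_i\le\bar\mu$ for a continuous function $\bar\mu$. Each $\hat f_i$ is $C^1$, convex in $x_i$, and nonincreasing in $t$, with

$$f_i\le\hat f_i\le f_i+C\bar\mu,\qquad\|\nabla\hat f_i\|\le C(1+\|x_i\|).$$

Its gradient is locally Lipschitz in $x_i$, locally uniformly in $t$. For DSPNA-P, $\hat f_i$ is $\eta$-strongly convex in $x_i$.

A smoothing function of [1] with nonincreasing parameter has the required monotonicity and approximation bounds after $\kappa_{\hat f_i}\mu_i(t)$ is added to it. For smooth costs, one can take $\hat f_i=f_i$.

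### B. Rescaling to the Band

Let $\mu=\rho^{-\theta}$ with $\theta>0$. This is $t^{-\gamma}$ with $\gamma=(\alpha+1)\theta$ for (N), and $e^{-\lambda t}$ with $\lambda=2\beta\theta$ for (P). If $u=\mu w$ and $v=\sqrt\mu\,\dot w$, direct differentiation gives

$$\ddot u+a\dot u=\sqrt\mu\,(\dot v+\sigma av)+\vartheta a^2\mu w,\qquad\sigma=1-\tfrac32\theta,\quad\vartheta=\theta(\theta+\nu-1).\tag{5}$$

In units of the shrinking width, the damping thus changes sign at $\theta=2/3$.

## IV. Main Results

### A. Accelerated Rates for Almost Every Initial State

*Theorem 1:* Let Assumption 1 hold. For DSPNA-N and DSPNA-P respectively, suppose that

$$\int_{t_0}^\infty t^{(\alpha+6)mn+1}\bar\mu\,dt<\infty,\qquad\int_{t_0}^\infty e^{(2mn+1)\beta t}\bar\mu\,dt<\infty.$$

Then, for almost every $(x_0,y_0)\in\bar\Omega\times R^{mn}$, the gap $\Gamma(x(t))-\Gamma^*$ is $\mathcal O(1/t^2)$ and $\mathcal O(e^{-\beta t})$, respectively.

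*Proof:* Let $\Psi=\sum_i\hat f_i+\Upsilon H-\Gamma^*$. Then $\Psi\ge\Gamma-\Gamma^*$ and $\Psi(t,x^*)\le C\bar\mu$. The vector with blocks $S_i^0=\sum_{j\in\mathcal N_i}\mathrm{sgn}(x_i-x_j)$ lies in $\partial H(x)$, so Lemma 1 applies with $R=\Upsilon(S-S^0)$.

Let $\chi(t)=1$ if $0<|x_{i,k}-x_{j,k}|<\bar\mu(t)$ for some edge $\{i,j\}$ and coordinate $k$, and let $\chi(t)=0$ otherwise. Then $\|R\|\le C\chi$. Uniformly over a bounded measurable set $\mathcal K$ of initial states,

$$\sqrt{V(t)}\le C+C\int_{t_0}^t\tau\chi\,ds\le C\tau/a.\tag{6}$$

For (N), this gives $\|\Pi_{\bar\Omega}y\|+\|x\|\le Ct^2$, and the equation for $y$ then gives $\|y\|\le Ct^4$. For (P), it shows that $x$ and $y$ are bounded.

Within a ball of radius $r\ge1$ in the affine hull of $\bar\Omega$, the set defining $\chi=1$ has measure at most $C\bar\mu r^{mn}$. Indeed, a nonconstant difference $x_{i,k}-x_{j,k}$ contributes a slab. A difference equal to a constant $c$ contributes only if $0<|c|<\bar\mu$.

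By Lemma 2, the inverse flow expands volume by at most $Ct^{\alpha mn}$ for (N) and $Ce^{2\beta mnt}$ for (P). Therefore the initial states in $\mathcal K$ with $\chi(t)=1$ have measure at most

$$C\bar\mu\,t^{(\alpha+6)mn}\quad\text{or}\quad C\bar\mu\,e^{2\beta mnt}.$$

By Tonelli's theorem, $\int^\infty\tau\chi<\infty$ for almost every initial state in $\mathcal K$. For these states, (6) bounds $V$, and Lemma 1 gives the rates. Countably many sets $\mathcal K$ cover all initial states. ■

*Remark 1:* For DSPNA-N, the widths $\mu_i=c_ie^{-\lambda_it}$ satisfy the hypothesis for any private $c_i,\lambda_i>0$. For DSPNA-P, so do $\mu_i=c_ie^{-\lambda_it^2}$. Neither choice uses any information about the network.

### B. How Fast Arbitrary Widths Must Decay

*Theorem 2:* Let $\Omega_i=R^n$. The following hold for both approaches.

1) Let Assumption 1 hold with strongly convex $f_i$ and $\bar\mu=\mathcal O(\rho^{-\theta})$. If $\theta>\frac23(1+2\nu)mn$, then $x(t)\to x^*$ for almost every initial state.
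2) Let $m=2$, $n\ge1$, and $\theta=\frac23mn$. For any $\alpha\ge2$, or any $\beta,\eta>0$, there are strongly convex quadratic costs, an exact penalty, and continuous widths $\mu_i\asymp\rho^{-\theta}$ satisfying Assumption 1 such that $\liminf_{t\to\infty}\|x(t)-x^*\|>0$ on a nonempty open set of initial states.

Since $\nu=0$ for DSPNA-P, its two bounds meet.

*Proof of 1):* Fix a bounded set of initial states. Estimate (6), strong convexity, and the equations give $\|x\|+\|\dot x\|+\|\ddot x\|\le C/a$.

Fix a difference $u=x_{i,k}-x_{j,k}$ and a small $\delta>0$. On $[l,l+1]$, for a large integer $l$, put

$$\epsilon_l=C\rho(l)^{-\theta}\ge\bar\mu,\qquad B_l=C/a(l)\ge|\ddot u|,\qquad v_l=\rho(l)^\delta\sqrt{\epsilon_l}/a(l)\le B_l.$$

Call a time with $|u|\le\epsilon_l$ *fast* if $|\dot u|>v_l$, and *slow* otherwise.

Divide $[l,l+1]$ into $\lceil2B_l/v_l\rceil$ equal pieces. On a piece containing a fast time, $|\dot u|\ge v_l/2$ throughout, so $|u|\le\epsilon_l$ for a duration of at most $4\epsilon_l/v_l$. The fast times in $[l,l+1]$ thus have measure at most

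$$CB_l\epsilon_l/v_l^2\le Ca(l)\rho(l)^{-2\delta},$$

which is summable in $l$.

By Lemma 2, the inverse flow of (1) expands volume in $(x,\dot x)$ by $C\rho^{mn}$. The initial states for which a given $t\in[l,l+1]$ is slow therefore have measure at most

$$C\rho^{mn}a^{2-2mn}\epsilon_lv_l\le Ca\,\rho^{(1+2\nu)mn+\delta-3\theta/2}.$$

This is integrable in $t$ for small $\delta$. Hence $\int^\infty\chi<\infty$ for almost every initial state. By (6) and dominated convergence, $\sqrt\Psi\le C\tau^{-1}(1+\int_{t_0}^t\tau\chi)\to0$. Strong convexity gives $x\to x^*$. ■

*Proof of 2):* We design widths that concentrate the entire volume contraction in one disagreement coordinate.

We work with (1) and $\Upsilon=1$, and we may assume that $a$ is as small as needed. For (N), this holds at large times. For (P), multiply the costs below and $\Upsilon$ by $\eta\Lambda^2/\beta^2$, with $\Lambda\ge\beta$ large, and use the time $\Lambda t$. The scaled costs are $\eta$-strongly convex, and the equation becomes (1) with $a=2\beta/\Lambda$.

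*Step 1: Costs.* Let $J$ be the adjacency matrix of the path on $n$ vertices. Put $M_1=3I-J$, $M_2=7I-J$, $g=(\frac12,1,\dots,1)^T$, and

$$f_1(z)=\tfrac12z^TM_1z-g^Tz,\qquad f_2(z)=\tfrac12z^TM_2z+g^Tz.$$

Since $|x_1-x_2|\ge g^T(x_1-x_2)$, we have $x^*=0$, and the penalty is exact.

Let $d_i=(M_i^{-1})_{11}$. For small $\epsilon>0$, set

$$x_i^\circ=\epsilon M_i^{-1}e_1/d_i,\qquad s_1=\tfrac12-\epsilon/d_1,\qquad s_2=\tfrac12+\epsilon/d_2,$$

where $e_1$ is the first basis vector. Then $s_i\in(0,1)$, $x^\circ_{1,1}=x^\circ_{2,1}=\epsilon$, and $\nabla f_i(x_i^\circ)=(-1)^i(s_i,1,\dots,1)^T$.

The ratios of successive entries of $(dI-J)^{-1}e_1$ satisfy $r_k=1/(d-r_{k+1})$ with $r_{n+1}=0$. They are positive and strictly decreasing in $d\ge3$. Hence $x^\circ_{1,k}>x^\circ_{2,k}$ for $k\ge2$.

*Step 2: Local equations.* Consider states at which the first difference lies inside both bands and every other difference exceeds both widths. Put

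$$e_\pm=(e_1,\pm e_1)/\sqrt2,\qquad k_\pm=1/\mu_1\pm1/\mu_2,\qquad s_\pm=(s_1\pm s_2)/\sqrt2 .$$

Write $x-x^\circ=\zeta+ue_-$ with $\zeta\perp e_-$. Let $M=\mathrm{diag}(M_1,M_2)$, $h=e_-^TMe_-$, and $\ell=Me_--he_-$. Let $\hat M$ be the compression of $M$ to $e_-^\perp$. At these states, the dynamics is exactly

$$\begin{aligned}\ddot\zeta+a\dot\zeta+\hat M\zeta+\ell u+e_+(k_-u-s_-)&=0,\\ \ddot u+a\dot u+(h+k_+)u+\ell^T\zeta-s_+&=0.\end{aligned}\tag{7}$$

No eigenvector $\zeta$ of $\hat M$ is orthogonal to $\ell$ or to $e_+$. To see this, write its eigenvalue equation as $M\zeta=\lambda_0\zeta+(\ell^T\zeta)e_-$.

- Suppose $\ell^T\zeta=0$. The spectra of $M_1$ and $M_2$ are disjoint, so one block of $\zeta$ vanishes. The other has first entry zero because $\zeta\perp e_-$. It then vanishes by the tridiagonal recurrence, a contradiction.
- Suppose $e_+^T\zeta=0$. Then both first entries vanish. The trailing $(n-1)\times(n-1)$ blocks of $M_1$ and $M_2$ also have disjoint spectra, so one block of $\zeta$ vanishes. Its first row gives $\ell^T\zeta=0$, which was just excluded.

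In particular, $\hat M$ has simple eigenvalues. Put $\varkappa=s_-/s_+=\mathcal O(\epsilon)$ and

$$\mathcal D=\begin{pmatrix}0&I\\-\hat M+\varkappa e_+\ell^T&0\end{pmatrix}.$$

Fix $\epsilon$ small. Then $\mathcal D$ has simple, nonzero, purely imaginary eigenvalues, so $e^{t\mathcal D}$ is bounded for $t\in R$. By the Hautus test, $\mathcal D$ is controllable from $(0,e_+)$ and observable from $(\ell,0)$.

*Step 3: Widths and averaging.* Let $\mu=\rho^{-\theta}$ and $\dot\varphi=\mu^{-1/2}$. Put $E=(\cos\varphi,\sin\varphi)^T$ and $E'=(-\sin\varphi,\cos\varphi)^T$. For small controls $b(t),c(t)\in R^2$, define the widths by

$$\mu(k_++h+\vartheta a^2)=1-2\sqrt\mu\,b^TE',\qquad\mu k_-=\varkappa-2c^TE.$$

With $w$ and $v$ as in (5), put

$$\xi=w+\ell^T\zeta-s_+,\qquad A=\xi E+vE',\qquad Z=e^{-t\mathcal D}(\zeta,\dot\zeta).$$

Then $w=A^TE+s_+-\ell^T\zeta$, and (7) becomes

$$\begin{aligned}\dot Z&=e^{-t\mathcal D}\big(0,\ e_+(2wc^TE-\varkappa\xi)-a\dot\zeta-\mu w\ell\big),\\ \dot A&=(\ell^T\dot\zeta)E+(2wb^TE'-\sigma av)E'.\end{aligned}\tag{8}$$

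This system is affine in $(Z,A)\in R^{4n}$. In the variables $(\zeta,\dot\zeta,w,v)$, its trace is $-(2n-1+\sigma)a$, which vanishes because $\theta=4n/3$. The change to $(Z,A)$ has determinant one. Hence *every transition map of (8) has determinant one*.

Averaging (8) over $\varphi$ and dropping the terms of order $a+\mu$ gives

$$\dot Z=e^{-t\mathcal D}(0,e_+)\,c^TA,\qquad\dot A=b\big(s_+-(\ell,0)^Te^{t\mathcal D}Z\big).\tag{9}$$

For controls bounded in $C^1$, the removed oscillatory coefficients are finite sums of terms $r(t)e^{\mathrm ik\varphi}$, with $k\ne0$ and $r$ bounded in $C^1$. Their integrals over intervals of bounded length are $\mathcal O(\sqrt\mu)$. By integration by parts and Gronwall's inequality, the transition maps of (8) and (9) on such intervals differ by $\mathcal O(a+\sqrt\mu)$.

*Step 4: Maps realized by (9).* On a unit interval with $b=0$, controllability lets (9) realize any shear $Z\mapsto Z+PA$. With $c=0$, it realizes any map $A\mapsto A+QZ+q$, because $1$ and the entries of $(\ell,0)^Te^{t\mathcal D}$ are linearly independent.

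The controls can be taken smooth and supported inside the interval, with $C^1$ norm at most $C$ times the size of $P$ or $(Q,q)$. The constant does not depend on the interval, since $e^{\pm t\mathcal D}$ is bounded.

Commutators of these maps give the elementary shears within each block and the translations of $Z$. Gaussian elimination writes a matrix of determinant one near $I$ as a product of small shears and planar factors $\mathrm{diag}(1+rs,(1+rs)^{-1})$ with $r,s$ small. Each planar factor is obtained from

$$\begin{pmatrix}1&r\\0&1\end{pmatrix}\begin{pmatrix}1&0\\s&1\end{pmatrix}$$

by two more small shears.

Thus there is a fixed $L$ such that (9) realizes, on any interval of length $L$, every affine map of determinant one near the identity. The controls tend to zero in $C^1$ as the map tends to the identity.

*Step 5: Induction.* Choose $\varrho\in(0,1)$ so small that, at large times, $\|(Z,A)\|,\|b\|,\|c\|\le\varrho$ implies the following:

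- $\mu/\mu_i$ is close to $s_i/(s_1+s_2)$, so $\mu_i\asymp\mu$;
- $(x_{1,1}-x_{2,1})/\mu_i=\sqrt2\,w\mu/\mu_i$ is close to $s_i$ and lies in $(0,1)$;
- the other differences exceed both widths, and $\|x\|\ge\|x^\circ\|/2$.

In this region, (8) is the true dynamics. Let $\Phi(t)$ be its transition map from a large time $T$.

Suppose $\Phi(T+jL)$ is within $\delta$ of the identity. It has determinant one, so on the next interval of length $L$ we can use the controls for which (9) realizes its inverse. Choose $\delta$ small, and then make $a+\sqrt\mu$ small on $[T,\infty)$. By Steps 3 and 4, the controls are bounded by $\varrho$, and $\Phi(t)$ stays within $\varrho/4$ of the identity on this interval. Moreover, $\Phi(T+(j+1)L)$ is again within $\delta$ of the identity.

This defines the widths on $[T,\infty)$ independently of the initial state. Extend them as constants to $[t_0,T]$. Every solution with $\|(Z,A)(T)\|<\varrho/4$ stays in the region above, and hence away from $x^*=0$. The preimage of this ball at time $t_0$ is nonempty and open. ■

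### C. Locking Threshold for Proportional Widths

The preceding widths oscillate. We now consider agents that use the same monotone decay law with different constants.

*Assumption 2:* $\Omega_i=R^n$, $\hat f_i=f_i\in C^3$, and $\eta I\prec\nabla^2f_i\preceq CI$, where $\eta>0$ is arbitrary for DSPNA-N. The widths are $\mu_i=c_i\mu$, with $c_i>0$ and $\mu=\rho^{-\theta}$. They satisfy the decay condition of [1], namely $\gamma>2$ or $\lambda>\beta$.

Under this assumption, $\tau\dot\tau\mu$, $\tau\mu$, $\mu/a$, and $\sqrt\mu$ are integrable, and $\sqrt\mu/a\to0$.

Call a trajectory *locked* if $|x_{i,k}-x_{j,k}|\le\min(\mu_i,\mu_j)$ for every edge, every coordinate, and all large $t$. Let $z_c$ minimize $f_c=\sum_ic_if_i/\sum_ic_i$, and put $x_c=\mathbf 1\otimes z_c$.

*Theorem 3:* Under Assumption 2, the following hold for both approaches.

1) Every locked trajectory converges to $x_c$.
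2) If $\theta\le2/3$ and $\Upsilon$ is sufficiently large, a nonempty open set of initial states gives locked trajectories.
3) If $\theta>2/3$, the initial states of locked trajectories form a set of Hausdorff dimension at most $2n$. In particular, it is a null set in $R^{2mn}$.

We first describe the motion inside the bands. Let $\mathcal L$ be the graph Laplacian and $K=\Upsilon(\mathrm{diag}(c_i)^{-1}\mathcal L)\otimes I$. Inside all bands,

$$\ddot x+a\dot x+\nabla F(x)+\mu^{-1}Kx=0.\tag{10}$$

The matrix $K$ is self-adjoint for $\langle x,x'\rangle=\sum_ic_ix_i^Tx_i'$. It vanishes on the consensus space and is positive definite on the orthogonal complement $W=\{w:\sum_ic_iw_i=0\}$.

For $d=\mathbf 1\otimes\zeta+\mu w$ with $w\in W$, write $Z=\|\zeta\|+\|\dot\zeta\|$ and $Y=\|w\|+\|v\|$, where $v=\sqrt\mu\,\dot w$. Also put

$$\delta_T=\sqrt{\mu(T)}+\int_T^\infty(\mu/a+\sqrt\mu)\,dt,$$

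which tends to zero as $T\to\infty$.

*Lemma 4:* There is $\epsilon>0$ with the following property. Let $T$ be large, and suppose that on $[T,T')$

$$\ddot d+a\dot d+\mu^{-1}Kd+M(t)d=r(t),\qquad\|M-\nabla^2F(x_c)\|\le\epsilon a,\quad\|\dot M\|\le1.$$

Then, with $C$ independent of $T$ and $T'$:

1) if $\sigma\ge0$ and $\|r\|+\|\dot r\|=\mathcal O(\mu)$, then $Z/a+Y\le C(Z(T)/a(T)+Y(T)+\delta_T)$;
2) if $\sigma<0$, $r=0$, $T'=\infty$, and $Y$ is bounded, then $Y(T)\le CZ(T)/a(T)$.

*Proof:* On a compact interval starting at $T$, let $P=\sup(Z/a)+\int Z$ and $\bar Y=\sup Y$. Let $\iota=1$ in case 1) and $\iota=0$ in case 2).

Taking the weighted mean gives $\ddot\zeta+a\dot\zeta+\nabla^2f_c(z_c)\zeta=h$ with $\|h\|\le C(\epsilon aZ+\mu Y+\|r\|)$. For small $\epsilon$, (3) yields

$$P\le C\big(Z(T)/a(T)+\delta_T(\bar Y+\iota)\big).\tag{11}$$

Let $Q$ be the orthogonal projection onto $W$. By (5),

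$$\dot v=-\sigma av-\mu^{-1/2}(Kw+g),\qquad g=Q(Md-r)+\vartheta a^2\mu w.$$

Since $\|g\|+\|\dot g\|\le C(Z+\sqrt\mu\,Y+\iota\mu)$, we have

$$\sup\|g\|+\int\|\dot g\|\le C\big(P+\delta_T(\bar Y+\iota)\big).\tag{12}$$

Put $\xi=w+K^{-1}g$ and $e=(\langle v,v\rangle+\langle\xi,K\xi\rangle)^{1/2}$. Then $Y\le C(e+\|g\|)$, $e\le C(Y+\|g\|)$, and

$$\tfrac12\tfrac d{dt}e^2=-\sigma a\langle v,v\rangle+\langle\xi,\dot g\rangle.\tag{13}$$

In case 1), (13) gives $e(t)\le e(T)+C\int\|\dot g\|$. Combine this with (11) and (12), and absorb the term $\delta_T\bar Y$.

In case 2), (11) and (12) extend to $[T,\infty)$. So $\dot g$ is integrable and $e$ is bounded. By (13), $e$ converges and $\int a\langle v,v\rangle<\infty$. Moreover,

$$\tfrac d{dt}\big(a\sqrt\mu\langle\xi,v\rangle\big)=a\langle v,v\rangle-a\langle\xi,K\xi\rangle+\mathcal O(\sqrt\mu+\|\dot g\|).$$

Thus $\int ae^2<\infty$. As $\int a=\infty$, we get $e\to0$. Integrating (13) backward gives $e(t)\le C\int_t^\infty\|\dot g\|$. Hence $\bar Y\le C(P+\delta_T\bar Y)$, and (11) finishes the proof. ■

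*Proof of Theorem 3:*

1) Write a locked trajectory as $x=\mathbf 1\otimes z+u$ with $u\in W$. Connectivity gives $u=\mathcal O(\mu)$, so (10) gives $\ddot z+a\dot z+\nabla f_c(z)=\mathcal O(\mu)$. By Lemma 1, $\|z-z_c\|+\|\dot z\|=\mathcal O(1/\tau)$. This proves convergence.

For 3), we need the sharper estimates

$$\|x-x_c\|=o(a),\qquad\dot u=\mathcal O(\sqrt\mu).\tag{14}$$

The first is immediate for (P). For (N), put

$$\mathcal W=\tfrac12\|\dot z\|^2+f_c(z)-f_c(z_c)+\tfrac a2(z-z_c)^T\dot z,$$

which is comparable to $\|z-z_c\|^2+\|\dot z\|^2$ at large times. Since $(z-z_c)^T\nabla f_c(z)=(2+o(1))(f_c(z)-f_c(z_c))$, we have

$$\dot{\mathcal W}\le-(1-o(1))a\mathcal W+C\mu\sqrt{\mathcal W}.$$

As $a\ge3/t$, it follows that $t^{5/4}\sqrt{\mathcal W}\le C+C\int^ts^{5/4}\mu\,ds=o(t^{1/4})$. This is the first estimate.

For the second, (10) gives $\ddot u+a\dot u=\mathcal O(1)$. On $[t,t+\sqrt{\mu(t)}]$ we therefore have $\dot u(s)=\dot u(t)\rho(t)/\rho(s)+\mathcal O(\sqrt{\mu(t)})$. Integrate over this interval and use $u=\mathcal O(\mu)$.

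2) Since $\nabla F(x_c)\in W$, we can set $w_c=-K^{-1}\nabla F(x_c)\in W$. It is $\mathcal O(1/\Upsilon)$, so for large $\Upsilon$ every coordinate of every edge difference of $w_c$ is smaller than $\min_ic_i$ in absolute value.

Let $\tilde x=x_c+\mu w_c$, let $x$ solve (10), and put $d=x-\tilde x$. Then $d$ satisfies the equation of Lemma 4 with

$$M=\int_0^1\nabla^2F(\tilde x+sd)\,ds,\qquad r=\nabla F(x_c)-\nabla F(\tilde x)-\vartheta a^2\mu w_c.$$

Here $\|r\|+\|\dot r\|=\mathcal O(\mu)$. Fix $\delta>0$ small. At large times, $Z/a+Y\le\delta$ implies both the hypotheses on $M$ and that $x$ lies inside all bands.

Choose $T$ so large that $C\delta_T<\delta/4$, and take data with $C(Z(T)/a(T)+Y(T))<\delta/4$, where $C\ge1$ is the constant of Lemma 4. That lemma and continuity keep $Z/a+Y\le\delta/2$ for all $t\ge T$. These solutions of (10) are thus locked solutions of the true system. Their data at time $T$ form a nonempty open set, and so does its preimage at $t_0$.

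3) Fix $\delta>0$ small. For a large integer $T$, let $\Lambda_T$ consist of the states at time $T$ whose trajectories, on $[T,\infty)$, stay inside all bands and satisfy $\|x-x_c\|\le\delta a$ and $\|\dot x\|\le\delta$. By part 1) and (14), each locked trajectory belongs to some $\Lambda_T$.

The difference of two trajectories from $\Lambda_T$ satisfies case 2) of Lemma 4. Here $M$ is the averaged Hessian between them, and $Y$ is bounded by (14). Hence $\Lambda_T$ is a Lipschitz graph over a subset of the space $(z,\dot z)\in R^{2n}$. The flow from $t_0$ to $T$ is bi-Lipschitz, and there are countably many $T$. ■

*Remark 2:* Suppose $z_c$ does not minimize $\sum_if_i$. Theorem 3 then shows that the conclusions of [1, Theorems 2 and 5] fail for the agentwise law (4) when

$$2<\gamma\le\tfrac23(\alpha+1)\qquad\text{or}\qquad\beta<\lambda\le\tfrac43\beta.$$

The trajectories built in part 2) keep both $x$ and $y$ near $x_c$ after time $T$. They therefore also solve the constrained system started at $T$ if $z_c$ is interior to every $\Omega_i$. The case of a common nonincreasing width is unaffected, since Lemma 1 then applies with $R=0$.

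### D. Global Dichotomy for Two-Agent Averaging

*Theorem 4:* Under Assumption 2, let $m=2$, $f_i(z)=\frac q2\|z-b_i\|^2$, and $\Upsilon\ge q\|b_1-b_2\|_\infty$.

1) If $\theta<2/3$, both agents converge to $z_c=(c_1b_1+c_2b_2)/(c_1+c_2)$ from every initial state.
2) If $\theta>2/3$, both agents converge to $\bar b=(b_1+b_2)/2$ from almost every initial state. Some trajectories still converge to $z_c$.

*Proof:* The coordinates decouple, so let $n=1$. Put $u=x_1-x_2=\mu w$ and $\bar x=(x_1+x_2)/2$. Define a convex function $U$ with minimum zero by

$$U'(w)=\Upsilon[\mathrm{sat}(w/c_1)+\mathrm{sat}(w/c_2)]-q(b_1-b_2).$$

Its unique minimizer satisfies $|w_c|<\min_ic_i$. On each side of $[-\bar c,\bar c]$, where $\bar c=\max_ic_i$, the derivative $U'$ is a nonzero constant. By (5),

$$\dot w=\mu^{-1/2}v,\qquad\dot v=-\sigma av-\mu^{-1/2}(U'(w)+kw),\qquad k=\mu(q+\vartheta a^2),$$

$$\ddot{\bar x}+a\dot{\bar x}+q(\bar x-\bar b)=D(w):=\tfrac\Upsilon2[\mathrm{sat}(w/c_2)-\mathrm{sat}(w/c_1)].\tag{15}$$

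At large times, $k>0$ and $\dot k=-(\theta+o(1))ak$. For (P), this uses $\vartheta a^2\ge-\beta^2>-q$. The energy $\mathcal H=\frac12v^2+U(w)+\frac k2w^2$ satisfies

$$\dot{\mathcal H}=-\sigma av^2+\tfrac12\dot kw^2.\tag{16}$$

*Step 1: The energy tends to $0$ or $\infty$.* Apply Lemma 1 to the equation for $u$, with $R=0$ and

$$\Psi=\tfrac q2u^2-q(b_1-b_2)u+\Upsilon[\hat g(u,\mu_1)+\hat g(u,\mu_2)]\ge\Upsilon|u|.$$

It gives $|u|+\dot u^2=\mathcal O(\tau^{-2})$. Since $\sqrt\mu\,v=\dot u+\theta au$, we get $\ell:=\sqrt{\mu(1+\mathcal H)}=\mathcal O(1/\tau)$. In particular, $\ell=\mathcal O(a)$ and $\int a\ell<\infty$. Also $|w|\le C(1+\mathcal H)$, so $k|w|\le C\ell^2$.

Let $\xi=w-w_c$ and $J=1+\mathcal H+\frac23\sigma a\sqrt\mu\,\xi v$. Then $J=(1+\mathcal H)(1+\mathcal O(\ell))$ and

$$\dot J=-\tfrac23\sigma a\big(\tfrac12v^2+\xi U'(w)\big)+\mathcal O(a\ell J).$$

Convexity gives $\xi U'\ge U$, and therefore

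$$-\mathrm{sgn}(\sigma)\frac d{dt}\log J\ge\frac23|\sigma|a\frac{\mathcal H}{1+\mathcal H}-Ca\ell.$$

Hence $\mathcal H$ has a limit in $[0,\infty]$, and the limit is finite if $\sigma>0$. A finite limit must be zero because $\int a=\infty$.

If $\mathcal H\to0$, then $w\to w_c$ and the trajectory is locked. With Theorem 3, this proves 1). For $\sigma<0$, Theorem 3 also shows that $\mathcal H\to\infty$ from almost every initial state.

*Step 2: If $\mathcal H\to\infty$, then $\bar x\to\bar b$.* Fix a large time and let $h$, $\mu_0$, $\ell_0$, and $\delta$ be the values there of $\mathcal H$, $\mu$, $\ell$, and $a\ell$. By (16), $|\dot{\mathcal H}|\le Ca\mathcal H$. On a following interval of length $\mathcal O(\ell_0)$, we thus have

$$\mu=\mu_0(1+\mathcal O(\delta)),\qquad\tfrac12v^2+U=h(1+\mathcal O(\delta)),\qquad\sqrt\mu\,\dot v=-U'(w)+\mathcal O(\delta).$$

So $w$ alternates between crossings of $[-\bar c,\bar c]$ and excursions outside it. Up to a factor $1+\mathcal O(\delta)$, the time element in a crossing and the duration of an excursion are

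$$\frac{\sqrt{\mu_0}\,|dw|}{\sqrt{2(h-U(w))}}\qquad\text{and}\qquad\frac{2\sqrt{2\mu_0(h-U(\pm\bar c))}}{|U'(\pm\bar c)|}.$$

Let $t_j\to\infty$ be the upward crossing times of $-\bar c$, and apply these formulas at $t_j$. The next two cycles have durations $\asymp\ell_0$ that agree up to a factor $1+\mathcal O(\delta)$. Since $D$ vanishes outside $[-\bar c,\bar c]$, its integrals over these cycles are $\mathcal O(\ell_0/h)$ and differ by $\mathcal O(\delta\ell_0/h)$. The mean $D_j$ of $D(w)$ over $[t_j,t_{j+1}]$ therefore satisfies

$$D_j=\mathcal O(1/h),\qquad D_{j+1}-D_j=\mathcal O(\delta/h).$$

Let $\bar D$ interpolate the points $(t_j,D_j)$ linearly, and let $\Delta(t)=\int_{t_j}^t(D-D_j)\,ds$ on $[t_j,t_{j+1}]$. Then $\Delta$ is continuous, $\bar D\to0$, and

$$\dot{\bar D}=o(a),\qquad\Delta=o(a),\qquad D=\bar D+\dot\Delta+o(a).$$

By (15), the variables $X=\bar x-\bar b-\bar D/q$ and $Y=\dot{\bar x}-\Delta$ satisfy

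$$\dot X=Y+o(a),\qquad\dot Y=-aY-qX+o(a).$$

Lemma 3 gives $|X|+|Y|\le C\rho^{-1/2}\big(1+\int^t\rho^{1/2}o(a)\big)\to0$. Thus $\bar x\to\bar b$, while $u\to0$ by Step 1.

*Step 3: Exceptional trajectories.* Let $\sigma<0$. Choose $B$ such that $U(w)\le1$ implies $w^2\le B$, and choose a large $T$ with $Bk(T)<1$. Solve backward from $(w,v)(T')=(w_c,0)$. While $\mathcal H\le1$, (16) gives $\dot{\mathcal H}\ge\frac12B\dot k$. Hence $\mathcal H\le\frac12Bk$ on $[T,T']$. A subsequential limit as $T'\to\infty$ has $\mathcal H\to0$, so it is locked. ■

## V. Examples

The limits in this section are derived analytically.

*Example 1:* Take two agents with $f_1(z)=\frac12(z-1)^2$, $f_2(z)=\frac12(z+1)^2$, and $\Upsilon=4$. Let $\mu_1=15\mu$ and $\mu_2=5\mu$. The true minimizer is $0$, while $z_c=\frac12$. Theorem 4 gives the following limits.

| Approach | $\mu$ | $\theta$ | Limit | Initial states |
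|---|---|---|---|---|
| DSPNA-N, $\alpha=4$ | $t^{-3}$ | $3/5$ | $1/2$ | all |
| DSPNA-N, $\alpha=3$ | $t^{-3}$ | $3/4$ | $0$ | almost all |
| DSPNA-N, $\alpha=4$ | $t^{-4}$ | $4/5$ | $0$ | almost all |
| DSPNA-P, $\beta=1$, $\eta=\frac12$ | $e^{-1.2t}$ | $3/5$ | $1/2$ | all |
| DSPNA-P, $\beta=1$, $\eta=\frac12$ | $e^{-1.5t}$ | $3/4$ | $0$ | almost all |

The first row uses the damping and decay law of [1, Example 1], where all agents share one width. Here, tripling one width moves every trajectory to the wrong limit. Lowering the damping restores the right one for almost every initial state.

*Example 2:* Apply the first-order flow $\dot x=-\nabla F(x)-\Upsilon S$ to the same problem. In the notation of Theorem 4, $\dot u=-qu-U'(u/\mu)$. For any $\epsilon>0$ and large $t$, the quantity $|u-\mu w_c|-\epsilon\mu$ decreases at a rate bounded away from zero whenever it is positive. So $u/\mu\to w_c$, and the weighted mean eventually obeys $\dot z=-q(z-z_c)$.

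Every trajectory of this flow converges to $\frac12$, for every $\theta>0$. The recovery in Example 1 is therefore due to inertia, which keeps carrying the agents across the band.

## VI. Conclusion

Under Assumption 1, DSPNA-N and DSPNA-P keep their accelerated rates for almost every initial state with private widths, provided that the widths shrink fast enough. The decay conditions that suffice for a common width do not suffice for private ones. For the unconstrained problems considered here, proportional widths have the locking threshold $\theta=2/3$. Arbitrary widths have the convergence threshold $\theta=\frac23mn$ for DSPNA-P with two agents.

Several questions remain open. The exponents of Theorem 1 are not optimized. The lower bound of Theorem 2 uses two agents and oscillating widths, and it leaves a factor $(\alpha+3)/(\alpha+1)$ for DSPNA-N. For DSPNA-P, it uses costs whose curvature is much larger than $\eta$. Finally, for proportional widths with $\frac23<\theta\le\frac23(1+2\nu)mn$, we have shown that locking has measure zero on every graph, but have proved almost-everywhere convergence to the true minimizer only for two-agent averaging.
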